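\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Intrinsic volumes, inner radii and flags of balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a convex body $K\subset\R^n$, let $r_j$ be the radius of the largest $j$-dimensional ball in $K$. The best constant in the inequality
$V_i(K)\geq c(n,i)\frac{2^i}{i!}\sqrt{s_i(r_1^2,\dots,r_n^2)}$, where $V_i$ is the $i$th intrinsic volume and $s_i$ is the $i$th elementary symmetric polynomial, is determined up to an absolute factor for all $1\leq i\leq n$. With $m=n-i+1$, it has order $\sqrt{i!}\,(\frac2\pi\log m)^{-i/2}$ if $i\leq\frac2\pi\log m$, and order $m^{-1/\pi}(\log m)^{1/4}$ for the remaining $i<n$. It is less than $1$ whenever $i\leq n-2$, which disproves a conjecture of Henk and Hern\'andez Cifre in every dimension $n\geq3$. With exponent $4$ in place of $2$, the best constant is always $1$. The least value of $V_i$ for arbitrary prescribed radii is also found, up to a factor $24^i$.
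\end{abstract}

\maketitle

\section{Context and motivation}

Suppose that a convex body $K\subset\R^n$ contains a segment, a disc, a three-dimensional ball, and so on, all of given radii but in unknown positions. How small can $K$ be?

The data in this question are the {\em successive inner radii}
\[
r_1(K)\geq r_2(K)\geq\dots\geq r_n(K)>0,
\]
where $r_j(K)$ is the largest radius of a $j$-dimensional Euclidean ball contained in $K$. The size of $K$ is measured by its intrinsic volumes $V_i(K)$. Write $e_1,\dots,e_n$ for the standard basis, $B^j$ for the unit ball of $\R^j=\lin\{e_1,\dots,e_j\}$, and $\kappa_j$ for the volume of $B^j$. The intrinsic volumes are then defined by
\[
\vol(K+tB^n)=\sum_{i=0}^n\kappa_{n-i}V_i(K)\,t^{n-i},\qquad t\geq0 .
\]
Up to normalisation, they include the mean width ($i=1$), the surface area ($i=n-1$) and the volume ($i=n$); see Schneider \cite{Sch14}. We shall use the abbreviation
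\[
v_i(K)=\frac{i!}{2^i}\,V_i(K).
\]

For the volume, Betke and Henk \cite{BH92} obtained $v_n(K)\geq r_1(K)\cdots r_n(K)$, an analogue of one half of Minkowski's second theorem. Motivated by a problem of Teissier, Henk and Hern\'andez Cifre \cite{HC08} looked for the corresponding bounds on the other intrinsic volumes, in the form
\begin{equation}\label{HC}
v_i(K)\geq c\,\sqrt{s_i\big(r_1(K)^2,\dots,r_n(K)^2\big)}\,,
\end{equation}
with $s_i$ the elementary symmetric polynomial of degree $i$. No constant $c>1$ is admissible. They proved \eqref{HC} with $c=1$ for $i=n-1$ and with $c=2\sqrt2/\pi$ for $i=n-2$, and they conjectured that
\begin{equation}\label{conj}
V_1(K)\geq2\sqrt{r_1(K)^2+\dots+r_n(K)^2}\,,
\end{equation}
which is \eqref{HC} with $i=1$ and $c=1$; see also \cite[Section 1]{A12}. Their tool is the following consequence of Steiner symmetrisation:
\begin{equation}\label{cross}
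V_i(K)\geq V_i\big(C_n(r_1(K),\dots,r_n(K))\big),
\end{equation}
where $C_n(u_1,\dots,u_n)=\conv\{\pm u_1e_1,\dots,\pm u_ne_n\}$. Ambrus \cite{A12} solved the resulting extremal problem on cross-polytopes for $i=1$ by translating it to Gaussian vectors. He deduced \eqref{HC} for the mean width with $c$ of order $\sqrt{(\log n)/n}$, and pointed out that passing to the cross-polytope entails a loss. In fact, for fixed $i$, the regular cross-polytope shows that \eqref{cross} cannot give a constant of larger order than $((\log n)/n)^{i/2}$. Two questions thus remain.

\begin{problem}\label{pr1}
Given $r_1\geq\dots\geq r_n>0$ and $1\leq i\leq n$, how small can $V_i(K)$ be if the successive inner radii of $K$ are $r_1,\dots,r_n$?
\end{problem}

\begin{problem}\label{pr2}
Find the largest constant $c=c(n,i)$ for which \eqref{HC} holds for every convex body $K\subset\R^n$.
\end{problem}

We solve the first problem up to an absolute factor in $V_i^{1/i}$, and the second one up to an absolute factor in $c(n,i)$ itself. The role of the cross-polytopes is taken over by the convex hulls of flags of balls,
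\[
F(r_1,\dots,r_n)=\conv\big(r_1B^1\cup r_2B^2\cup\dots\cup r_nB^n\big).
\]
For $d\geq1$, let
\[
w_d=v_1(B^d)=\sqrt\pi\;\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\,,
\]
so that $w_1=1$, $w_2=\pi/2$, $w_3=2$, and $w_d^2\sim\pi d/2$.

\begin{theorem}\label{th1}
Let $r_1\geq\dots\geq r_n>0$ and $1\leq i\leq n$, and set
\begin{equation}\label{rho}
\rho_a=\max_{a\leq j\leq n}w_{j-a+1}\,r_j,\qquad a=1,\dots,n.
\end{equation}
Every convex body $K\subset\R^n$ with successive inner radii $r_1,\dots,r_n$ satisfies
\begin{equation}\label{product}
v_i(K)\geq\rho_1\cdots\rho_i,
\end{equation}
and equality holds for balls. The body $F=F(r_1,\dots,r_n)$ has these radii, and $v_i(F)\leq24^i\rho_1\cdots\rho_i$.
\end{theorem}

Our main result is the answer to Problem~\ref{pr2}. Logarithms are natural, and $0^0=1$.

\begin{theorem}\label{th2}
There is an absolute constant $C$ with the following property. Let $1\leq i\leq n$, and put
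\[
\mu=\frac2\pi\log(n-i+1),\qquad k=\min\{i,\lfloor\mu\rfloor\}.
\]
Then
\begin{equation}\label{main}
\frac15\sqrt{\frac{k!}{\mu^k}}\;\leq\;c(n,i)\;\leq\;C\sqrt{\frac{k!}{\mu^k}}\,.
\end{equation}
Moreover, if $n\to\infty$ and $i=o(\log n)$, then
\begin{equation}\label{asymp}
c(n,i)=(1+o(1))\,\sqrt{i!}\,\Big(\frac\pi{2\log n}\Big)^{i/2}.
\end{equation}
\end{theorem}

Thus the behaviour of the best constant changes near $i=\frac2\pi\log n$. In the whole range $\mu\leq i<n$, Stirling's formula shows that, up to absolute factors,
\[
c(n,i)\asymp\frac{\big(\log(n-i+1)\big)^{1/4}}{(n-i+1)^{1/\pi}}\,.
\]
For $i=1$, the proof gives the following replacement of the estimate in \cite{A12}.

\begin{cor}\label{cor1}
Every convex body $K\subset\R^n$ satisfies
\[
V_1(K)\geq\frac2{\sqrt{1+\frac2\pi\log n}}\,\sqrt{r_1(K)^2+\dots+r_n(K)^2}\,,
\]
and the constant is optimal up to a factor $1+o(1)$ as $n\to\infty$.
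\end{cor}

In particular, \eqref{conj} is false in high dimensions. The next theorem shows that it fails already in $\R^3$. It also shows that the constant $1$ is restored, for every $i$, by changing the exponent.

\begin{theorem}\label{th3}
If $1\leq i\leq n-2$, then $c(n,i)<1$. On the other hand, for all $1\leq i\leq n$ and every convex body $K\subset\R^n$,
\begin{equation}\label{fourth}
V_i(K)\geq\frac{2^i}{i!}\,s_i\big(r_1(K)^4,\dots,r_n(K)^4\big)^{1/4},
\end{equation}
and the constant $2^i/i!$ is the best possible for each $n$ and $i$.
\end{theorem}

To prove \eqref{product}, we compare $V_i(K)$ with a mixed volume of $i$ inscribed balls, which is an expected Gaussian determinant by a formula of Kabluchko and Zaporozhets \cite{KZ14}. For $i=1$ this is just the monotonicity of the mean width. Theorem~\ref{th2} needs two further steps. First, bounding the monomials of $s_i$ one by one loses the factor $(\log(n-i+1))^{1/4}$, so we show that they cannot all be large at the same time. Second, the factor $24^i$ of Theorem~\ref{th1} would destroy the exponent $1/\pi$, so we estimate the intrinsic volumes of one particular flag of balls within a factor $1+\eps$, uniformly in the order. Here we use Vitale's Gaussian form of the Wills functional \cite{V96} together with log-concavity. The idea of recovering intrinsic volumes from this generating function also appears in the work of Mourtada \cite{Mo26}, who estimates them for symmetric bodies in terms of covering numbers and local Gaussian widths.

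\section{Proofs}

We first list the facts that we use. The intrinsic volumes are non-negative, monotone, continuous valuations on compact convex sets, and they do not depend on the ambient space. They satisfy
\begin{equation}\label{mixed}
V_i(K)=\frac{\binom ni}{\kappa_{n-i}}V(K[i],B^n[n-i]),\qquad
V_i(K\times K')=\sum_{l=0}^iV_{i-l}(K)V_l(K'),
\end{equation}
where $V$ is the mixed volume; see \cite{KR97,Sch14}. By the Alexandrov--Fenchel inequality, the sequence $(l!\,V_l(K))_{l\geq0}$ is log-concave, and so $V_l(K)\leq V_1(K)^l/l!$ (Chevet \cite{C76}, McMullen \cite{M91}).

Let $\xi=(\xi_1,\dots,\xi_n)$ be a standard normal vector, and let $h_K$ be the support function of $K$. Then $V_1(K)=\sqrt{2\pi}\,\E h_K(\xi)$, and by \cite{V96},
\begin{equation}\label{wills}
\sum_{l\geq0}\frac{V_l(K)}{(2\pi)^{l/2}}=\E\exp\max_{y\in K}\Big(\langle y,\xi\rangle-\frac{|y|^2}2\Big).
\end{equation}
Finally, let $L_1,\dots,L_i$ be linear subspaces of $\R^n$. Let $X_1,\dots,X_i$ be independent, with $X_a$ standard normal in $L_a$, and let $M_a=\lin\{X_1,\dots,X_a\}$, $M_0=\{0\}$. Then
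\begin{multline}\label{KZ}
\frac{i!\binom ni}{2^i\kappa_{n-i}}\,V(B^n\cap L_1,\dots,B^n\cap L_i,B^n[n-i])\\
=\Big(\frac\pi2\Big)^{i/2}\,\E\prod_{a=1}^i\dist(X_a,M_{a-1}).
\end{multline}
Indeed, the product is the volume of the parallelotope spanned by the $X_a$. The formula is \cite[Theorem 1.1]{KZ14}, which is stated for non-degenerate ellipsoids and extends to degenerate ones by continuity.

We also need some estimates for $w_d$. If $\chi_d$ is the length of a standard normal vector in $\R^d$, then $w_d=\sqrt{\pi/2}\,\E\chi_d$. In particular, $w_d$ increases with $d$. From now on,
\[
x_d=w_d^{-2};\qquad x_1=1,\quad x_2=\frac4{\pi^2},\quad x_3=\frac14\,.
\]

\begin{lemma}\label{lem1}
For all positive integers $d,m,J$,
\[
\max\Big\{d,\frac\pi2\Big(d-\frac12\Big)\Big\}\leq w_d^2\leq\frac\pi2\,d,\qquad
\sum_{l=2}^mx_l\leq\frac2\pi\log m,\qquad
\sum_{l>J}x_l^2\leq\frac4{\pi^2J}\,.
\]
Furthermore, $x_{d-1}\leq\frac{16}{\pi^2}\,x_d$ for $d\geq3$.
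\end{lemma}

\begin{proof}
The upper bound on $w_d^2$ is Jensen's inequality. Since $w_{d+2}=\frac{d+1}dw_d$ and $(d+1)^2(d-\frac12)<d^2(d+\frac32)$, the quotient $w_d^2/(d-\frac12)$ decreases when $d$ is replaced by $d+2$. Hence it is at least its limit $\pi/2$. Together with $w_1=1$, this also gives $w_d^2\geq d$. The two sums are estimated by using $(l-\frac12)^{-p}\leq\int_{l-1}^lt^{-p}\,dt$ for $p=1,2$. The last assertion is an equality for $d=3$, while for $d\geq4$ we have $x_{d-1}/x_d\leq d/(d-\frac32)\leq8/5<16/\pi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
For $a=1,\dots,i$, let $j_a$ attain the maximum in \eqref{rho}. Choose a $j_a$-dimensional subspace $L_a$ such that $K$ contains a translate of $r_{j_a}(B^n\cap L_a)$. Mixed volumes are monotone and translation invariant in each argument, so \eqref{mixed} and \eqref{KZ} give
\[
v_i(K)\geq r_{j_1}\cdots r_{j_i}\Big(\frac\pi2\Big)^{i/2}\,\E\prod_{a=1}^i\dist(X_a,M_{a-1}).
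\]
Now $\dist(X_a,M_{a-1})$ is at least the length of the projection of $X_a$ onto $L_a\cap M_{a-1}^\perp$, a subspace of $L_a$ of dimension at least $j_a-a+1$. Therefore
\[
\E\big(\dist(X_a,M_{a-1})\mid X_1,\dots,X_{a-1}\big)\geq\sqrt{2/\pi}\;w_{j_a-a+1}.
\]
Integrating out $X_i,X_{i-1},\dots,X_1$ in turn, we obtain \eqref{product}. For a ball, all $j_a$ equal $n$, and each step is an equality.

Next, $r_j(F)\geq r_j$ by definition. Conversely, every $j$-dimensional ball in $F$ has a diameter parallel to $\lin\{e_j,\dots,e_n\}$, and the projection of $F$ onto this subspace lies in $r_jB^n$. Hence $r_j(F)=r_j$.

To bound $v_i(F)$, we begin with the case $i=n$. For $l\in\Z$, let $I_l$ be the interval of indices $j$ with $2^l\leq r_j^{-2}<2^{l+1}$, and let $n_l=|I_l|$. Define $u_a>0$ by $u_a^2=2^{1-l}n_l$ for $a\in I_l$. If $j\in I_l$, then
\[
\sum_{a\leq j}u_a^{-2}\leq\sum_{l'\leq l}2^{l'-1}=2^l\leq r_j^{-2}.
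\]
By the Cauchy--Schwarz inequality, $\sum_a|y_a|/u_a\leq1$ for all $y\in r_jB^j$. Thus $F\subset C_n(u_1,\dots,u_n)$, and $v_n(F)\leq u_1\cdots u_n$. On the other hand, for non-empty $I_l$, taking $j=\max I_l$ in \eqref{rho} and using $w_d^2\geq d$ gives
\[
\prod_{a\in I_l}\rho_a^2\geq n_l!\,2^{-(l+1)n_l}\geq\prod_{a\in I_l}\frac{u_a^2}{4e}\,.
\]
Consequently,
\begin{equation}\label{volF}
v_n(F)\leq(2\sqrt e\,)^n\rho_1\cdots\rho_n.
\end{equation}

Now let $i<n$, and put $t=\rho_i/\sqrt i$. Then $F\subset F'\times F''$, where
\[
F'=F\big(\max\{r_1,t\},\dots,\max\{r_i,t\}\big),\qquad F''=F(r_{i+1},\dots,r_n).
\]
The sequence $\rho_a$ is non-increasing, and $w_it\leq\sqrt{\pi/2}\,\rho_i$. So the numbers \eqref{rho} belonging to $F'$ are at most $\sqrt{\pi/2}\,\rho_a$, and \eqref{volF} yields
\begin{equation}\label{volF'}
v_i(F')\leq(2\pi e)^{i/2}\rho_1\cdots\rho_i.
\end{equation}
Since $tB^i\subset F'$, the first formula of \eqref{mixed} gives
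\[
V_{i-l}(F')\leq\binom il\frac{V_i(F')}{\kappa_l\,t^l},\qquad0\leq l\leq i.
\]
Turning to $F''$, note that $r_{i+d}\leq\rho_i/\sqrt d$. The averages $(\xi_1^2+\dots+\xi_d^2)/d$ form a reversed martingale with mean $1$. By Doob's inequality, their maximum exceeds $u^2$ with probability at most $u^{-2}$. Hence
\[
V_1(F'')\leq\sqrt{2\pi}\,\rho_i\;\E\max_d\sqrt{\frac{\xi_1^2+\dots+\xi_d^2}d}\leq2\sqrt{2\pi}\,\rho_i.
\]
We combine these bounds with $V_l(F'')\leq V_1(F'')^l/l!$. As $l!\,\kappa_l=2^lw_1\cdots w_l\geq2^l\sqrt{l!}$ and $i^l/l!\leq e^i$, we arrive at
\[
\frac{V_i(F)}{V_i(F')}\leq\sum_{l=0}^i\binom il\frac{(2\sqrt{2\pi i}\,)^l}{l!\,\kappa_l}
\leq\sum_{l=0}^i\binom il(2\pi)^{l/2}\sqrt{\frac{i^l}{l!}}\leq e^{i/2}(1+\sqrt{2\pi}\,)^i.
\]
In view of \eqref{volF'}, it remains to note that $e\sqrt{2\pi}\,(1+\sqrt{2\pi})<24$.
\end{proof}

The next two lemmas provide the examples for Theorems \ref{th2} and \ref{th3}. For $p>0$, let
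\[
c_p(n,i)=\inf_{K\subset\R^n}\frac{v_i(K)}{s_i\big(r_1(K)^p,\dots,r_n(K)^p\big)^{1/p}}\,,
\]
so that $c(n,i)=c_2(n,i)$.

\begin{lemma}\label{lem2}
For $1\leq i\leq n$, neither $c_p(n+1,i)$ nor $c_p(n+1,i+1)$ exceeds $c_p(n,i)$. In particular, $c_p(n,i)\leq c_p(1,1)=1$.
\end{lemma}

\begin{proof}
Let $K\subset\R^n$ be a convex body containing the origin, and consider the bipyramid $K_T=\conv(K\cup\{\pm Te_{n+1}\})$. We have $r_j(K_T)\geq r_j(K)$, and $v_i(K_T)\to v_i(K)$ as $T\to0$. This proves the first claim.

For the second one, let $T\to\infty$. Clearly $r_1(K_T)\geq T$. For every $0<\delta<1$, the body $K_T$ contains $(1-\delta)K\times[-\delta T,\delta T]$, and so $\liminf r_{j+1}(K_T)\geq r_j(K)$. It therefore suffices to show that
\begin{equation}\label{bipyramid}
\limsup_{T\to\infty}\frac{v_{i+1}(K_T)}T\leq v_i(K).
\end{equation}
Cut $K_T$ into $2Q$ slices of height $T/Q$ by hyperplanes parallel to $\R^n$. Each slice lies in a prism of the same height over its larger base. Since $V_{i+1}$ is a non-negative, monotone valuation, \eqref{mixed} gives
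\[
V_{i+1}(K_T)\leq2\sum_{\nu=1}^Q\Big(V_{i+1}(K)+\frac TQ\Big(\frac\nu Q\Big)^iV_i(K)\Big).
\]
Divide by $T$, and let first $T$ and then $Q$ tend to infinity. The right hand side becomes $\frac2{i+1}V_i(K)$, which proves \eqref{bipyramid}.
\end{proof}

For fixed $l$, the $l$th intrinsic volume of the ball $j^{-1/2}B^j$ tends to $(2\pi)^{l/2}/l!$ as $j\to\infty$. We now show that, after a small reduction of the radii, one may take the convex hull of all these balls at almost no cost.

\begin{lemma}\label{lem3}
For every $\eps>0$ there exist $A>0$ and a non-increasing sequence of positive numbers $r_1,r_2,\dots$ such that, for all $N\geq1$ and $l\geq0$,
\[
\sum_{j=1}^Nr_j^2\geq\log N-A,\qquad\sum_{j=1}^Nr_j^4\leq\eps,\qquad
v_l\big(F(r_1,\dots,r_N)\big)\leq(1+\eps)\Big(\frac\pi2\Big)^{l/2}.
\]
\end{lemma}

\begin{proof}
Choose an integer $D\geq2/\eps$ with $\prod_{d\geq D}(1+e^{-\sqrt d})\leq1+\eps$. Split the positive integers into consecutive blocks $J_D,J_{D+1},\dots$ with $|J_d|=d$, and define
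\[
R_d=\sqrt d+2d^{1/4},\qquad r_j^{-2}=R_D^2+\dots+R_d^2\quad\text{for }j\in J_d.
\]
Then $r_j^{-2}\geq\max\{j,D\}$, so that $\sum r_j^4\leq2/D\leq\eps$. Also, with constants depending on $D$,
\[
r_j^{-2}=j+O(d^{7/4})=j+O(j^{7/8}).
\]
Thus $r_j^2=1/j+O(j^{-9/8})$, which gives the first assertion.

For the third one, we start by proving that
\begin{equation}\label{block}
\E\exp\Big(\frac{(\chi_d-R_d)_+^2}2\Big)\leq1+e^{-\sqrt d}.
\end{equation}
Let $f$ be the density of $\chi_d$, and let $\delta=d^{1/4}$. For $s\geq\sqrt d$,
\[
(\log f)'(s)=\frac{d-1}s-s\leq\sqrt d-s.
\]
In particular, $f$ decreases on $[\sqrt d,\infty)$, whence $f(\sqrt d+\delta)\leq1/\delta\leq1$. Integrating the logarithmic derivative from $\sqrt d+\delta$ to $R_d+u$, where $u\geq0$, we get
\[
e^{u^2/2}f(R_d+u)\leq\exp\Big(\frac{u^2-(2\delta+u)^2+\delta^2}2\Big)\leq e^{-\sqrt d-u}.
\]
Integration over $u\geq0$ gives \eqref{block}.

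Write $F_N=F(r_1,\dots,r_N)$, and
\[
\alpha_l(N)=\Big(\frac2\pi\Big)^{l/2}v_l(F_N)=\frac{l!\,V_l(F_N)}{(2\pi)^{l/2}}\,.
\]
Suppose that $N$ is the last element of a block. Let $Z\subset\R^N$ be the product of the centred balls of radii $R_d$ in the coordinate subspaces $\R^{J_d}$. Every $z\in Z$ satisfies $z_1^2+\dots+z_j^2\leq r_j^{-2}$ for all $j\leq N$, that is, $h_{F_N}(z)\leq1$. Hence, for $t>0$, $y\in tF_N$ and $z\in Z$,
\[
\langle y,\xi\rangle-\frac{|y|^2}2\leq t+\langle y,\xi-z\rangle-\frac{|y|^2}2\leq t+\frac{|\xi-z|^2}2\,.
\]
If $z$ is the point of $Z$ nearest to $\xi$, then $|\xi-z|^2$ is a sum of independent variables distributed as $(\chi_d-R_d)_+^2$. Applying \eqref{wills} to $tF_N$ and using \eqref{block}, we obtain
\begin{equation}\label{poisson}
e^{-t}\sum_{l\geq0}\alpha_l(N)\frac{t^l}{l!}\leq1+\eps\qquad\text{for every }t>0.
\end{equation}

The numbers $\alpha_l(N)$ increase with $N$. By \eqref{poisson}, they have finite limits $\alpha_l$, which form a log-concave sequence and again satisfy \eqref{poisson}. Moreover, $\alpha_l\geq1$, because by \eqref{product},
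\[
\alpha_l(N)\geq\prod_{a=1}^l\Big(\sqrt{2/\pi}\;w_{N-a+1}\,r_N\Big)\longrightarrow1\qquad(N\to\infty).
\]
An infinite log-concave sequence which is bounded away from zero is non-decreasing. Therefore, for each $l$,
\[
\alpha_l\;e^{-t}\sum_{\nu\geq l}\frac{t^\nu}{\nu!}\leq1+\eps.
\]
Letting $t\to\infty$, we conclude that $\alpha_l(N)\leq\alpha_l\leq1+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2} and Corollary~\ref{cor1}]
Let $m=n-i+1$, and observe that $\mu^k/k!$ is the largest of the numbers $\mu^l/l!$, $0\leq l\leq i$.

\smallskip
{\em The lower bounds.} Let $K$ have radii $r_1,\dots,r_n$. By \eqref{rho},
\[
z_{a,d}:=\frac{r_{a+d-1}^2}{\rho_a^2}\leq x_d\qquad\text{whenever }a+d-1\leq n.
\]
Via $j_a=a+d_a-1$, the index sets $1\leq j_1<\dots<j_i\leq n$ correspond to the sequences $1\leq d_1\leq\dots\leq d_i\leq m$. Thus, by \eqref{product},
\begin{equation}\label{S}
\frac{s_i(r_1^2,\dots,r_n^2)}{v_i(K)^2}\leq S:=\sum_{1\leq d_1\leq\dots\leq d_i\leq m}\ \prod_{a=1}^iz_{a,d_a}\leq H_i(x_1,\dots,x_m),
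\end{equation}
where $H_l$ is the complete homogeneous symmetric polynomial of degree $l$. For $i=1$, the last expression is at most $1+\frac2\pi\log n$, which is the inequality of Corollary~\ref{cor1}. Its optimality will follow from \eqref{asymp}.

The power series
\[
G(t)=\prod_{d\geq3}\frac{e^{-x_dt}}{1-x_dt}=\exp\Big(\sum_{d\geq3}\sum_{\nu\geq2}\frac{(x_dt)^\nu}\nu\Big)
\]
has non-negative coefficients, and $G(1)\leq\exp(\sum_{d\geq3}x_d^2)\leq e^{2/\pi^2}$. By Lemma~\ref{lem1}, the series
\[
\sum_{l\geq0}H_l(x_3,\dots,x_m)\,t^l=\prod_{d=3}^m\frac1{1-x_dt}
\]
is dominated coefficientwise by $e^{\mu t}G(t)$. Hence
\begin{equation}\label{H}
H_l(x_3,\dots,x_m)\leq e^{2/\pi^2}\,\frac{\mu^k}{k!}\qquad\text{for }0\leq l\leq i.
\end{equation}
In the same way, writing $\widetilde G(t)=G(t)/((1-t)(1-x_2t))=\sum g_\nu t^\nu$, we find for $i<\mu$ that
\[
H_i(x_1,\dots,x_m)\leq\sum_{\nu=0}^ig_\nu\frac{\mu^{i-\nu}}{(i-\nu)!}\leq\frac{\mu^i}{i!}\,\widetilde G\Big(\frac i\mu\Big).
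\]
If $i=o(\log n)$, then $\widetilde G(i/\mu)\to1$ and $\mu^i=(1+o(1))(\frac2\pi\log n)^i$. This proves the lower bound in \eqref{asymp}.

For general $i$, we must improve on the last inequality in \eqref{S}. Let $q=8/\pi^2<1$. Call an index $a\in\{1,\dots,i-1\}$ {\em steep} if $\rho_{a+1}^2\leq\rho_a^2/2$, and {\em flat} otherwise. If $a$ is flat, then
\begin{equation}\label{flat}
z_{a+1,1}=z_{a,2}\,\frac{\rho_a^2}{\rho_{a+1}^2}\leq2x_2=q\,x_1.
\end{equation}
If $a$ is steep and $3\leq d\leq m$, then Lemma~\ref{lem1} gives
\begin{equation}\label{steep}
z_{a,d}=z_{a+1,d-1}\,\frac{\rho_{a+1}^2}{\rho_a^2}\leq\frac{x_{d-1}}2\leq q\,x_d.
\end{equation}
Let $\tau$ be the number of steep indices. Consider a sequence $(d_a)$ which consists of $l$ ones, followed by $b$ twos, followed by $i-l-b$ entries which are at least $3$. At least $l-1-\tau$ indices $a\leq l-1$ are flat, and at least $\tau-l-b$ indices $a>l+b$ are steep. By \eqref{flat} and \eqref{steep},
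\[
\prod_{a=1}^iz_{a,d_a}\leq q^{\Delta(l,b)}\prod_{a=1}^ix_{d_a},\qquad
\Delta(l,b)=\max\{0,\ l-1-\tau,\ \tau-l-b\}.
\]
Here $\Delta(l,b)$ is the distance of $l$ from the interval $[\tau-b,\tau+1]$, so that $\sum_{l\in\Z}q^{\Delta(l,b)}=b+2/(1-q)$. Using \eqref{H}, we conclude that
\begin{align*}
S&\leq\sum_{\substack{l,b\geq0\\ l+b\leq i}}q^{\Delta(l,b)}\,x_2^b\,H_{i-l-b}(x_3,\dots,x_m)\\
&\leq e^{2/\pi^2}\Big(\frac{x_2}{(1-x_2)^2}+\frac2{(1-q)(1-x_2)}\Big)\frac{\mu^k}{k!}\,.
\end{align*}
The first factor is less than $1.23$, and the second is less than $19$. Thus $S\leq25\mu^k/k!$, which is the lower bound in \eqref{main}.

\smallskip
{\em The upper bounds.} Fix $0<\eps\leq1/2$, and take $A$ and $(r_j)$ from Lemma~\ref{lem3}. Assume first that $k\geq1$ and $\log m\geq3A$. Let $N=n-i+k\geq m$. Then
\[
\sigma:=r_1^2+\dots+r_N^2\geq\log m-A\geq\tfrac23\log m\geq k.
\]
Expanding $\sigma^k$ and estimating the terms with a repeated index, we see that
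\[
k!\,s_k(r_1^2,\dots,r_N^2)\geq\sigma^k-\binom k2\sigma^{k-2}\sum_{j=1}^Nr_j^4\geq(1-\eps)\,\sigma^k.
\]
By Lemma~\ref{lem2}, $c(n,i)\leq c(N,k)$. Testing the latter constant on $F(r_1,\dots,r_N)$, and using that $1-u\geq e^{-2u}$ for $u=A/\log m\leq1/3$, we obtain
\begin{equation}\label{upper}
c(n,i)^2\leq\frac{(1+\eps)^2}{1-\eps}\Big(\frac\pi2\Big)^k\frac{k!}{\sigma^k}
\leq\frac{(1+\eps)^2}{1-\eps}\;e^{2Ak/\log m}\;\frac{k!}{\mu^k}\,.
\end{equation}
Since $k\leq\log m$, the choice $\eps=1/2$ gives the upper bound in \eqref{main}. In the remaining cases, where $k=0$ or $\log m<3A$, we have $\mu^k/k!\leq e^{2A}$, and the bound follows from $c(n,i)\leq1$.

Finally, if $i=o(\log n)$, then $k=i$ for large $n$, and the exponential factor in \eqref{upper} tends to $1$ for each fixed $\eps$. As $\eps$ is arbitrary, this completes the proof of \eqref{asymp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
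By Lemma~\ref{lem2}, the first assertion reduces to $c(3,1)<1$. Consider
\[
K=F\Big(1,\frac{\sqrt2}{10},\frac1{10}\Big),\qquad Y=\xi_2^2+\max\{\xi_2^2,\xi_3^2\}.
\]
If $h_K(\xi)>|\xi_1|$, then $100\,h_K(\xi)^2\leq2\xi_1^2+Y\leq2h_K(\xi)^2+Y$. Thus, in all cases,
\[
h_K(\xi)\leq\max\big\{|\xi_1|,\sqrt{Y/98}\,\big\}.
\]
The density of $|\xi_1|$ is at most $\sqrt{2/\pi}$, so $\E(y-|\xi_1|)_+\leq y^2/\sqrt{2\pi}$ for $y\geq0$. The variables $\xi_2\pm\xi_3$ are independent, whence $\E|\xi_2^2-\xi_3^2|=4/\pi$ and $\E Y=2+2/\pi$. As $Y$ is independent of $\xi_1$, we get
\[
v_1(K)=\sqrt{\frac\pi2}\;\E h_K(\xi)\leq1+\frac{1+1/\pi}{98}<1.014<\sqrt{1.03}\,.
\]
Since $r_1(K)^2+r_2(K)^2+r_3(K)^2=1.03$, this shows that $c(3,1)<1$.

We turn to \eqref{fourth}. Its sharpness is contained in Lemma~\ref{lem2}, and for $i=n$ the inequality follows from \eqref{product}. For $i<n$, we use two numerical estimates. The first one is immediate from Lemma~\ref{lem1}:
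\begin{equation}\label{num1}
\prod_{d\geq2}(1-x_d^2)\geq\Big(1-\frac{16}{\pi^4}\Big)\cdot\frac{15}{16}\cdot\Big(1-\frac4{3\pi^2}\Big)>\frac23\,.
\end{equation}
The second one is
\begin{equation}\label{num2}
\varphi(\delta):=\sum_{d\geq2}\min\{\delta,x_d\}^2\leq\frac4\pi\,\delta-\frac78\,\delta^2\qquad\text{for }0<\delta\leq1.
\end{equation}
To see it for $\delta\leq x_2$, let $J\geq2$ be an integer nearest to $u=2/(\pi\delta)\geq\pi/2$. Then
\[
\varphi(\delta)\leq(J-1)\delta^2+\frac4{\pi^2J}=\delta^2\Big(2u-1+\frac{(J-u)^2}J\Big)\leq\delta^2\Big(2u-\frac78\Big),
\]
as required. On $[x_2,1]$, the function $\varphi$ is constant, while the right hand side of \eqref{num2} is smallest at $x_2$.

Scale $K$ so that $v_i(K)=1$, and write $r_j=r_j(K)$. Let
\[
\eta=\frac{r_{i+1}^2}{r_i^2}\leq1,\qquad\theta=\frac\eta{1+\eta}\leq\frac12\,.
\]
The $i$th intrinsic volume of $C_{i+1}(r_1,\dots,r_{i+1})$ is half of its surface area, that is, $\frac{2^i}{i!}s_i(r_1^2,\dots,r_{i+1}^2)^{1/2}$. Hence \eqref{cross} implies $r_1^2\cdots r_{i-1}^2(r_i^2+r_{i+1}^2)\leq1$, and so
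\begin{equation}\label{two}
r_1^2\cdots r_{i-1}^2r_i^2\leq1-\theta,\qquad r_1^2\cdots r_{i-1}^2r_{i+1}^2\leq\theta.
\end{equation}
In the notation of \eqref{S}, $s_i(r_1^4,\dots,r_n^4)$ is the sum of the squares of the products $\Pi=\prod_ar_{a+d_a-1}^2$, and $\Pi\leq\prod_az_{a,d_a}$ by \eqref{product}. We sort the sequences $(d_a)$ into three classes.

The sequence $(1,\dots,1)$ contributes at most $(1-\theta)^2$, by \eqref{two}. For the sequences $(1,\dots,1,d)$ with $d\geq2$, we have $\Pi\leq\min\{\theta,x_d\}$, so these contribute at most $\varphi(\theta)$. For any remaining sequence, $i\geq2$ and $2\leq d_{i-1}\leq d_i$. Since $\rho_i\geq r_i$, it satisfies
\[
\Pi\leq x_{d_1}\cdots x_{d_{i-1}}\min\{\eta,x_{d_i}\}.
\]
By \eqref{num1} and \eqref{num2}, the third class therefore contributes at most
\[
\Big(\prod_{d\geq2}\frac1{1-x_d^2}-1\Big)\varphi(\eta)\leq\frac\theta2\,(1+\eta)\Big(\frac4\pi-\frac78\,\eta\Big)\leq0.66\,\theta.
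\]
Altogether,
\[
s_i(r_1^4,\dots,r_n^4)\leq(1-\theta)^2+\varphi(\theta)+0.66\,\theta
\leq1-\theta\Big(1.34-\frac4\pi-\frac\theta8\Big)\leq1,
\]
because $1.34-4/\pi>1/16$.
\end{proof}

\section{Further remarks}

The exponent $2$ in \eqref{HC} is critical. For $p>2$, the argument which led to \eqref{S} gives
\[
c_p(n,i)^p\geq\prod_{d\geq2}(1-w_d^{-p})>0
\]
for all $n$ and $i$. Since $c_p(n,i)$ is non-decreasing in $p$, Theorem~\ref{th2} shows that a positive bound independent of $n$ and $i$ exists if and only if $p>2$. The exponents for which $c_p(n,i)=1$ for all $n$ and $i$ form a half-line $[p_0,\infty)$. Theorem~\ref{th3} gives $p_0\leq4$, and the three-dimensional example in its proof shows, by continuity, that $p_0>2$. We do not know the value of $p_0$.

Theorem~\ref{th1} contains further inequalities with exact constants. For instance, for $i\leq j\leq n$,
\[
v_i(K)\geq w_{j-i+1}\;r_1(K)\cdots r_{i-1}(K)\,r_j(K).
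\]
This cannot be improved: start with the ball $B^{j-i+1}$, and apply the construction of Lemma~\ref{lem2} first $i-1$ times with large $T$, and then $n-j$ times with small $T$.

We have not determined the exact minimisers in Problem~\ref{pr1} in general. For the mean width in three dimensions, the flag of balls is one of them.

\begin{prop}\label{prop1}
If $K\subset\R^3$ is a convex body with successive inner radii $r_1,r_2,r_3$, then $V_1(K)\geq V_1(F(r_1,r_2,r_3))$.
\end{prop}

\begin{proof}
The body $(K-K)/2$ has the same mean width as $K$, and it contains centred balls $r_j(B^3\cap L_j)$ with $\dim L_j=j$. If $P_j$ is the orthogonal projection onto $L_j$, then
\[
V_1(K)\geq\sqrt{2\pi}\int_0^\infty\P\big(\max_jr_j|P_j\xi|>t\big)\,dt.
\]
We may assume that $e_2\in L_2\cap L_1^\perp$. Thus $L_1=\lin\{u\}$ and $L_2=\lin\{u',e_2\}$ with unit vectors $u,u'\perp e_2$. Given $\xi_2$ and $|\xi|$, the projection of $\xi$ onto $e_2^\perp$ is uniformly distributed on a circle. The event $r_j|P_j\xi|>t$ is then determined for $j=3$. For $j=1,2$, it is a pair of opposite arcs, possibly empty or covering the circle, centred in the directions $\pm u$ and $\pm u'$, respectively. The lengths of these arcs do not depend on $u$ and $u'$, so their union is smallest when $u=u'$. In that case, the right hand side above equals $V_1(F(r_1,r_2,r_3))$.
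\end{proof}

Proposition~\ref{prop1} would extend to all dimensions if the following question on Gaussian vectors had a positive answer. We leave it open.

\begin{problem}\label{pr3}
Let $P_j$ be an orthogonal projection of rank $j$ on $\R^n$, and let $t_j>0$, for $j=1,\dots,n$. Is it true that
\[
\P\big(|P_j\xi|^2\leq t_j\text{ for all }j\big)\leq\P\big(\xi_1^2+\dots+\xi_j^2\leq t_j\text{ for all }j\big)\,?
\]
\end{problem}

\begin{thebibliography}{99}

\bibitem{A12} G. Ambrus, {\em Extremal cross-polytopes and Gaussian vectors}, arXiv:1208.5923 (2012).

\bibitem{BH92} U. Betke and M. Henk, {\em Estimating sizes of a convex body by successive diameters and widths}, Mathematika {\bf 39} (1992), 247--257.

\bibitem{C76} S. Chevet, {\em Processus Gaussiens et volumes mixtes}, Z. Wahrsch. Verw. Gebiete {\bf 36} (1976), 47--65.

\bibitem{HC08} M. Henk and M. A. Hern\'andez Cifre, {\em Intrinsic volumes and successive radii}, J. Math. Anal. Appl. {\bf 343} (2008), 733--742.

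\bibitem{KZ14} Z. Kabluchko and D. Zaporozhets, {\em Random determinants, mixed volumes of ellipsoids, and zeros of Gaussian random fields}, J. Math. Sci. {\bf 199} (2014), 168--173; arXiv:1206.0371.

\bibitem{KR97} D. A. Klain and G.-C. Rota, {\em Introduction to Geometric Probability}, Cambridge University Press, 1997.

\bibitem{M91} P. McMullen, {\em Inequalities between intrinsic volumes}, Monatsh. Math. {\bf 111} (1991), 47--53.

\bibitem{Mo26} J. Mourtada, {\em Quantitative characterization of Gaussian small ball probabilities}, arXiv:2611.17071 (2026).

\bibitem{Sch14} R. Schneider, {\em Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.

\bibitem{V96} R. A. Vitale, {\em The Wills functional and Gaussian processes}, Ann. Probab. {\bf 24} (1996), 2172--2178.

\end{thebibliography}

\end{document}
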